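# Worst-case trade-off between rate and horizon of the Gower-Richtárik method with few equations per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an inconsistent linear system with $n$ unknowns, the Gower-Richtárik method converges only up to an error horizon. We consider all such methods whose i.i.d. sketches involve at most $r$ equations and whose parameters may depend on the matrix but not on the right-hand side. We require a horizon, in the squared residual norm, of at most $\varepsilon$ times the least squares loss. For $C/r\le\varepsilon\le1$, we prove that the best convergence factor $\rho$, in the worst case over matrices, satisfies $1-\rho\asymp\min\{1,\varepsilon^2r(n+r)/n^2\}$ with absolute constants. For $C/\varepsilon\le r\le n$, exact projections therefore use $\Theta(n/\varepsilon^2)$ equations per constant-factor decay, whereas relaxed projections use $O(n/\varepsilon)$.

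## 1. Introduction

The Kaczmarz method solves a linear system by projecting onto one equation after another. Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $b\in\mathbb R^m$. Throughout, $x^*$ is the least squares solution, $\eta:=b-Ax^*$, and $z^k:=x^k-x^*$ is the error of the $k$th iterate.

Strohmer and Vershynin [1] proved exponential convergence of the randomized Kaczmarz method when $\eta=0$. Needell [2] and Zouzias and Freris [3] bounded the error that remains when $\eta\ne0$, which is called the horizon. Gower and Richtárik [4] placed the method in the family

$$x^{k+1}=x^k-B^{-1}A^TY(Ax^k-b),\qquad Y:=S(S^TAB^{-1}A^TS)^\dagger S^T. \tag{1}$$

Here $B\in\mathbb R^{n\times n}$ is positive definite, and the sketch $S$ is drawn independently from one distribution at every step. For this family, Morijiri, Aishima and Matsuo [5] proved

$$\mathbf E\|z^k\|_B^2\le\alpha^k\|z^0\|_B^2+\frac{\eta^T\mathbf E[Y]\eta}{1-\alpha},\qquad \alpha:=1-\lambda_{\min}(B^{-1}A^T\mathbf E[Y]A), \tag{2}$$

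provided $\alpha<1$.

The two examples in [5] are opposite extremes. The Kaczmarz method uses one equation per step and has a positive horizon. Coordinate descent uses all $m$ equations and has none. To study what lies between them, call (1) an *$r$-row method* if $S$ always has at most $r$ nonzero rows. We ask for which $\rho$ and $\varepsilon$ such a method can satisfy

$$\mathbf E\|Az^k\|^2\le K\rho^k\|Az^0\|^2+\varepsilon\|\eta\|^2\qquad\text{for all }b,\ x^0,\ k. \tag{3}$$

Since (3) concerns the true error, a lower bound for it limits every possible refinement of (2).

Our aim is to show that the answer is governed by

$$\Psi:=\min\Big\{1,\ \frac{\varepsilon^2\,r(n+r)}{n^2}\Big\},\qquad 0<\varepsilon\le1 .$$

On a Gaussian matrix of suitable height, every $r$-row method satisfying (3) has $1-\rho\le C\Psi$ (Theorem 3). On every matrix, some $r$-row method attains $1-\rho\ge c\Psi$, provided $r\ge C/\varepsilon$ (Theorem 6). In both results, $B$ and the law of $S$ may depend on $A$ in any way, but not on $b$ or $x^0$.

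The closest lower bounds we know are those of Chen and Price [6] and of Epperly, Goldshlager and Webber [7, Appendix B]. They show that any algorithm needs $\Omega(n/\varepsilon)$ entries of $b$ for relative accuracy $\varepsilon$. Relaxation and averaging achieve this order per constant-factor decay on well-conditioned systems [7, 8]. Our bound is confined to the family (1), but for $r\le n$ it is larger by the factor $1/\varepsilon$. Within that family, Rebrova and Needell [9] observed a conflict between rate and horizon in their upper bounds for Gaussian sketches. Goldshlager, Hu and Lin [10] showed that uniformly sampled blocks can have arbitrarily large bias and variance. Those results concern particular sketches, whereas we optimize over all $B$ and all $r$-row sketches.

## 2. Basic properties of the Gower-Richtárik method

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants. In (3), we always assume $K<\infty$, $0\le\rho<1$ and $0<\varepsilon\le1$.

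Put

$$G:=B^{-1}A^TY,\qquad Q:=GA,\qquad \bar Q:=\mathbf E[Q],\qquad P:=I-\bar Q .$$

Then (1) reads $z^{k+1}=(I-Q)z^k+G\eta$. From $YAB^{-1}A^TY=Y$, the matrix $Q$ is a $B$-orthogonal projection. Hence $\operatorname{rank}Q=\operatorname{tr}Q$, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $\bar Q$ lie in $[1-\alpha,1]$. We also use the identity [5, Lemma 1]

$$\|z^{k+1}\|_B^2=\|z^k\|_B^2-(Az^k)^TY(Az^k)+\eta^TY\eta . \tag{4}$$

For an invertible $M$, replacing $(A,B,x^0)$ by $(AM^{-1},M^{-T}BM^{-1},Mx^0)$ changes neither $Y$ nor $Az^k$. Thus only the range of $A$ matters in (3), and we assume $A^TA=I$ in all lemmas and proofs.

Finally, suppose that (3) holds. Take $\eta=0$ and $z^0\ne0$ with $Pz^0=\alpha z^0$. Then $\mathbf Ez^k=\alpha^kz^0$, so $\alpha^{2k}\le K\rho^k$ for all $k$. Therefore $\alpha<1$ and

$$1-\rho\le1-\alpha^2\le2(1-\alpha). \tag{5}$$

## 3. Lower bound for inconsistent systems

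We prove two opposing inequalities for the mean rank $\bar q:=\mathbf E[\operatorname{rank}Q]$. A small horizon forces $\bar q$ to be small, and a small horizon together with a small $\bar q$ forces slow convergence. The first step is to center the iteration at the limit of its mean, as in [10, §2].

**Lemma 1** Suppose that (3) holds. Let $R:=\bar Q^{-1}\mathbf E[G]$ and $F:=G-QR$. Then $\|R\|\le\sqrt2$, and for every positive semidefinite $\Sigma\in\mathbb R^{m\times m}$,

$$\sum_{j\ge0}\mathbf E\|P^jF\Sigma^{1/2}\|_F^2\le\varepsilon\operatorname{tr}\Sigma . \tag{6}$$

**Proof** The matrix $G$ is square integrable, because $GA=Q$ is bounded and $G\eta=z^1$ when $z^0=0$. By definition, $RA=I$, $FA=0$ and $\mathbf E[F]=0$.

Fix $\eta$ with $A^T\eta=0$, and start from $z^0=R\eta$. The vectors $y^k:=z^k-R\eta$ satisfy $y^{k+1}=(I-Q)y^k+F\eta$ and have mean zero. Since $y^k$ is independent of the current sketch, the covariance $M_k$ of $y^k$ satisfies

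$$M_{k+1}=\mathbf E[(I-Q)M_k(I-Q)^T]+\mathbf E[F\eta\eta^TF^T]\succeq PM_kP^T+\mathbf E[F\eta\eta^TF^T].$$

Iterating, taking traces, and letting $k\to\infty$ in (3), we obtain

$$\|R\eta\|^2+\sum_{j\ge0}\mathbf E\|P^jF\eta\|^2\le\varepsilon\|\eta\|^2 .$$

Write any $v\in\mathbb R^m$ as $Ax+\eta$ with $A^T\eta=0$. Then $\|Rv\|\le\|x\|+\|\eta\|\le\sqrt2\|v\|$. Moreover $Fv=F\eta$, so $\sum_j\mathbf E\|P^jFv\|^2\le\varepsilon\|v\|^2$. Summing over the columns $v$ of $\Sigma^{1/2}$ gives (6). (QED)

For $T\subseteq\{1,\dots,m\}$, let $I_T$ be the diagonal projection onto the coordinates in $T$. The hard matrices are those in which any $r$ rows have small spectral norm.

**Lemma 2** Suppose that a number $d\ge r$ satisfies

$$8d^2\le mr,\qquad \|I_TA\|^2\le d/m\quad\text{whenever }|T|\le r. \tag{7}$$

Then every $r$-row method satisfying (3) has

$$\operatorname{tr}\bar Q\le16\,r\varepsilon,\qquad 1-\alpha\le\frac{8d\,\bar q\,\varepsilon}{n^2}. \tag{8}$$

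**Proof** Let $T$ be the random set of nonzero rows of $S$, so that $GI_T=G$. Put $N:=RI_TA$. Since $d/m\le r/(8d)\le1/8$, we have $\|N\|^2\le2d/m\le1/4$. Define $X:=I_TA(I-N)^{-1}$. From $FI_TA=Q-QN$, we see

$$FX=Q,\qquad\|X\|^2\le4d/m,\qquad X=I_TA+XN. \tag{9}$$

For the first inequality, we place noise on the rows that the method uses most often. Let $p_i:=\Pr(i\in T)$ and $\Sigma:=\operatorname{diag}(p_i/r+1/m)$, so that $\operatorname{tr}\Sigma\le2$. For a unit vector $v\in\mathbb R^n$,

$$\mathbf E\|\Sigma^{-1/2}I_TAv\|^2=\sum_i\frac{p_i(Av)_i^2}{\Sigma_{ii}}\le r,\qquad \|\Sigma^{-1/2}XNv\|^2\le m\cdot\frac{4d}{m}\cdot\frac{2d}{m}\le r.$$

Hence $\mathbf E\|\Sigma^{-1/2}Xv\|^2\le4r$. For any $u\in\mathbb R^n$, (9) gives

$$u^T\bar Qv=\mathbf E\big[(\Sigma^{1/2}F^Tu)^T(\Sigma^{-1/2}Xv)\big].$$

The Cauchy–Schwarz inequality, used as in the Cramér–Rao bound, yields $\|\bar Q^Tu\|^2\le4r\,\mathbf E\|\Sigma^{1/2}F^Tu\|^2$. Let $u^T$ run over the rows of $P^j$, and sum over $j$. By (6),

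$$\sum_{j\ge0}\|P^j\bar Q\|_F^2\le8r\varepsilon .$$

The squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues. Thus the left-hand side is at least

$$\sum_i\sum_{j\ge0}\lambda_i^2(1-\lambda_i)^{2j}=\sum_i\frac{\lambda_i}{2-\lambda_i}\ge\frac12\operatorname{tr}\bar Q,$$

which proves the first inequality.

For the second one, (9) gives

$$|\operatorname{tr}(P^jQ)|\le(\operatorname{rank}Q)^{1/2}\|P^jQ\|_F\le(\operatorname{rank}Q)^{1/2}(4d/m)^{1/2}\|P^jF\|_F .$$

Take expectations, apply Cauchy–Schwarz, and use (6) with $\Sigma=I$. We obtain $\sum_j(\operatorname{tr}P^j\bar Q)^2\le4d\bar q\varepsilon$. On the other hand,

$$\sum_{j\ge0}(\operatorname{tr}P^j\bar Q)^2=\sum_{i,l}\frac{\lambda_i\lambda_l}{\lambda_i+\lambda_l-\lambda_i\lambda_l}\ge\frac{n^2(1-\alpha)}2 .$$

This completes the proof. (QED)

**Theorem 3** Let $n,r\ge1$ and $m:=\lceil C_0(n+r)^2/r\rceil$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-2e^{-n}>0$, an $m\times n$ standard Gaussian matrix has the following property. For every $0<\varepsilon\le1$, every $r$-row method that satisfies (3) on this matrix, with any $K$, has

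$$1-\rho\le C\Psi .$$

**Proof** We use [11, Theorem II.13]. For a $p\times n$ standard Gaussian matrix and $t>0$, each of the events $\sigma_{\max}>\sqrt p+\sqrt n+t$ and $\sigma_{\min}<\sqrt p-\sqrt n-t$ has probability at most $e^{-t^2/2}$.

Let $\Gamma$ be our Gaussian matrix, and let $A:=\Gamma(\Gamma^T\Gamma)^{-1/2}$. Since $m\ge32n$, the choice $t^2=2n$ gives $\sigma_{\min}(\Gamma)\ge\sqrt m/2$, except with probability $e^{-n}$. Next, take $t^2=2n+2r\log(em/r)$ and a union bound over at most $(em/r)^r$ sets of size $r$. Except with probability $e^{-n}$, we have $\|I_T\Gamma\|^2\le3(r+n+t^2)$ for all $|T|\le r$.

Hence the second condition in (7) holds with $d:=36\,(n+r\log(em/r))$. From $em/r\le2eC_0(1+n/r)^2$ and $r\log(1+n/r)\le n$, we get

$$d\le36\log(2eC_0)\,(n+r)$$

for large $C_0$. This also gives $8d^2\le C_0(n+r)^2\le mr$ for large $C_0$.

Now Lemma 2 applies. Because $Q$ is a projection, $\bar q=\operatorname{tr}\bar Q$. Combining (5) and (8), we obtain

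$$1-\rho\le\frac{256\,d\,r\,\varepsilon^2}{n^2}. \tag{10}$$

Together with $1-\rho\le1$, this proves the claim. (QED)

## 4. A method attaining the lower bound

The two inequalities in (8) suggest projections of rank about $\varepsilon r$. We choose $B$ so that this many *fast* variables absorb most of each projection, while the remaining *slow* variables take short steps. Zero rows of $A$ can be discarded, since this leaves $x^*$ unchanged and does not increase $\|\eta\|$. Let $a_i^T\neq0$ denote the rows of $A$.

Fix an integer $1\le q\le n$ with $q\le r/128$, and set

$$\delta:=\frac qr,\qquad\theta:=\frac qn,\qquad w:=\delta+\theta\le2,\qquad t:=\frac{\theta}{128w},\qquad L:=260,$$

$$B^{-1}:=\operatorname{diag}(I_q,\theta I_{n-q}),\qquad D:=\operatorname{diag}(I_q,\sqrt t\,I_{n-q}).$$

Note that $q\le\operatorname{tr}B^{-1}\le2q$. Split $A=[A_{\rm f},A_{\rm s}]$ and $z=(z_{\rm f},z_{\rm s})$ accordingly. If $q=n$, the slow blocks are empty.

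**Algorithm 1** (drawing one sketch $S$)

1. Let $\Omega$ be the lower left $(n-q)\times q$ block of a uniformly random $n\times n$ orthogonal matrix, and let $V:=\begin{bmatrix}I_q\\ \Omega\end{bmatrix}$.
2. Put $\beta_i:=(a_i^TB^{-1}a_i)^{1/2}$, $\ell_i:=\|V^Ta_i\|^2+\beta_i^2$ and $\nu:=\sum_i\ell_i$. Given $V$, let $S_0$ be the sum of $r$ independent copies $s_1,\dots,s_r$ of
$$s:=\frac{\nu}{r\ell_i}\,e_i\,(V^Ta_i+\beta_i\psi)^T.$$
Here $i$ is selected with probability $\ell_i/\nu$, and $\psi$ is an independent uniform unit vector in $\mathbb R^q$.
3. Put $U:=D(A^TS_0-V)$. Let $\Delta$ be the spectral projection of $U^TU$ for the eigenvalues greater than $1/4$.
4. Put $M:=(I-\Delta)S_0^TAB^{-1}A^TS_0(I-\Delta)$, and draw $\tau$ uniformly from $[0,L]$. Return $S:=S_0\Pi$, where $\Pi$ is the spectral projection of $M$ for the eigenvalues greater than $\tau$.

This is an $r$-row method. Line 2 is importance sampling for matrix products [12], with weights matched to probabilities as in [1, 8]. Line 3 removes the directions in which the sample is inaccurate. Line 4 makes the mean of $Y$ proportional to $S_0(I-\Delta)S_0^T$. The next lemma shows that line 3 removes little.

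**Lemma 4** Let $(\zeta_j,u_j)$, $j=1,\dots,r$, be i.i.d. and bounded, where $u_j\in\mathbb R^q$, and $\zeta_j\in\mathbb R^{n\times q}$ has rank at most one. Suppose that, for some $\sigma\le1$,

$$\|\zeta_1\|^2\le\sigma/4,\qquad r\mathbf E[\zeta_1\zeta_1^T]\preceq\sigma I,\qquad r\mathbf E[\zeta_1^T\zeta_1]\preceq I/8 .$$

Let $U:=\sum_j(\zeta_j-\mathbf E\zeta_j)$ and $u:=\sum_ju_j$, and define $\Delta$ from $U$ as in line 3. Then $\mathbf E\|\Delta u\|^2\le C\sigma\,\mathbf E\|u\|^2$.

**Proof** Put $\xi_j:=\zeta_j-\mathbf E\zeta_j$ and $\Xi_j:=\xi_j^T\xi_j-\mathbf E[\xi_j^T\xi_j]$. Let $W:=U^TU$ and $\bar W:=\mathbf E[W]=r\mathbf E[\xi_1^T\xi_1]$. The assumptions give

$$\|\xi_1\|^2\le\sigma,\quad r\mathbf E[\xi_1\xi_1^T]\preceq\sigma I,\quad\bar W\preceq I/8,\quad\|\Xi_1\|\le\sigma,\quad r\mathbf E[\Xi_1^2]\preceq\sigma I .$$

We first prove

$$\mathbf E\|(W-\bar W)u\|^2\le C\sigma\,\mathbf E\|u\|^2. \tag{11}$$

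Normalize $\mathbf E\|u\|^2=1$. Then $r\mathbf E\|u_1\|^2\le1$, and $\bar u:=r\mathbf Eu_1$ has norm at most $1$. Since $W-\bar W=\sum_j\Xi_j+\sum_{j\ne l}\xi_j^T\xi_l$, the vector $(W-\bar W)u$ consists of five sums over distinct indices. Their kernels $\varphi$ are listed below, and each depends on $p\le3$ samples.

Use the Hoeffding decomposition $\varphi=\sum_{J\subseteq\{1,\dots,p\}}\varphi_J$ [13]. The component $\varphi_J$ is an orthogonal projection of $\mathbf E[\varphi\mid J]$, the expectation given the samples in $J$. Its copies on different index sets are orthogonal, and each copy occurs at most $r^{p-|J|}$ times in the sum. Hence it contributes a vector with second moment at most $|J|!\,\kappa_J$, where

$$\kappa_J:=r^{2p-|J|}\,\mathbf E\big\|\mathbf E[\varphi\mid J]\big\|^2 .$$

It suffices to check $\kappa_J\le\sigma$. The terms not listed below vanish because $\xi_j$ and $\Xi_j$ are centered.

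- For $\varphi=\Xi_1u_1$, Cauchy–Schwarz gives $\kappa_\emptyset=\|r\mathbf E[\Xi_1u_1]\|^2\le\sigma$. Also $\kappa_{\{1\}}=r\mathbf E\|\Xi_1u_1\|^2\le\sigma^2$.
- For $\varphi=\Xi_1u_2$, we have $\kappa_{\{1\}}=r\mathbf E\|\Xi_1\bar u\|^2\le\sigma$ and $\kappa_{\{1,2\}}=r^2\mathbf E\|\Xi_1u_2\|^2\le\sigma$.
- For $\varphi=\xi_1^T\xi_2u_3$, we have $\kappa_{\{1,2\}}\le\sigma r\mathbf E\|\xi_2\bar u\|^2\le\sigma$ and $\kappa_{\{1,2,3\}}\le\sigma r^2\mathbf E\|\xi_2u_3\|^2\le\sigma$.
- For $\varphi=\xi_1^T\xi_2u_2$, we have $\kappa_{\{1\}}\le\sigma\|r\mathbf E[\xi_2u_2]\|^2\le\sigma^2$ and $\kappa_{\{1,2\}}\le\sigma r\mathbf E\|\xi_2u_2\|^2\le\sigma^2$.
- For $\varphi=\xi_1^T\xi_2u_1$, we have $\kappa_{\{1,2\}}\le\sigma r^2\mathbf E\|\xi_2u_1\|^2\le\sigma$. The term $\kappa_{\{2\}}$ remains.

This last term needs the rank assumption. Define the linear map $\Lambda(Z):=r\mathbf E[\xi_1^TZu_1]$. For a fixed $Z=xy^T$ with $\|x\|=1$,

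$$\|\Lambda(Z)\|^2\le r\mathbf E\|\xi_1^Tx\|^2\cdot r\mathbf E(y^Tu_1)^2\le\sigma r\,\mathbf E\|Zu_1\|^2 .$$

Centering decreases second moments, so

$$\kappa_{\{2\}}=r\mathbf E\|\Lambda(\xi_2)\|^2\le r\mathbf E\|\Lambda(\zeta_2)\|^2\le\sigma r^2\mathbf E\|\zeta_2u_1\|^2\le\sigma .$$

This proves (11).

By the definition of $\Delta$, every vector $v$ satisfies

$$\|\Delta v\|\le4\|\Delta Wv\|\le4\|(W-\bar W)v\|+4\|\Delta\bar Wv\|.$$

Iterating this and using $\|\bar W\|\le1/8$, we get

$$\|\Delta u\|\le\sum_{j\ge0}4^{j+1}\|(W-\bar W)\bar W^ju\| .$$

Since $\bar W$ is deterministic, (11) also applies to $\bar W^ju=\sum_l\bar W^ju_l$. Thus the $j$th term has $L^2$ norm at most $C2^{-j}\sqrt\sigma$. Summing over $j$ completes the proof. (QED)

**Lemma 5** Let $\gamma:=2\operatorname{tr}(B^{-1})/r\in[2\delta,4\delta]$ and $H:=(1-1/r)AB^{-1}A^T+\gamma I$. The sketch of Algorithm 1 satisfies

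$$L\,\mathbf E[Y]=H-H_0,\qquad 0\preceq H_0\preceq C_1\delta H, \tag{12}$$

and, for every outcome and every $y\in\mathbb R^m$,

$$\theta\|A_{\rm s}^TYy\|^2\le512\,w\,y^TYy . \tag{13}$$

**Proof** We have $\mathbf E[VV^T]=B^{-1}$, $V^TV\preceq2I$ and $\nu=\|V\|_F^2+\operatorname{tr}B^{-1}\le4q$. Given $V$ and $i$, the quantity $\|V^Ta_i+\beta_i\psi\|^2$ has mean $\ell_i$ and is at most $2\ell_i$. Hence

$$\mathbf E[s\mid V]=AV/r,\qquad\mathbf E[ss^T\mid V]=\nu I/r^2,\qquad\mathbf E[S_0S_0^T]=H .$$

Condition on $V$, and put $\zeta_j:=DA^Ts_j$. Then $U=\sum_j(\zeta_j-\mathbf E\zeta_j)$. From $D^2\preceq B^{-1}/(128\delta)$, we have $\|Da_i\|^2\le\ell_i/(128\delta)$. Using $\nu/r\le4\delta$, we obtain

$$\|\zeta_1\|^2\le\frac\delta4,\qquad r\mathbf E[\zeta_1\zeta_1^T]=\frac\nu rD^2\preceq4\delta I,$$

$$r\mathbf E[\zeta_1^T\zeta_1]\preceq\frac1{32}\Big(V^TV+\frac{\operatorname{tr}B^{-1}}qI\Big)\preceq\frac I8 .$$

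Apply Lemma 4 with $\sigma=4\delta$ and $u_j=s_j^Tv$, for any fixed $v\in\mathbb R^m$, and average over $V$. It follows that $H_0:=\mathbf E[S_0\Delta S_0^T]\preceq C_1\delta H$.

Next, a unit vector $u\in\ker\Delta$ has $\|Uu\|\le1/2$. Therefore

$$\tfrac12\le\|A_{\rm f}^TS_0u\|\le\tfrac32,\qquad\|A_{\rm s}^TS_0u\|\le1+\frac1{2\sqrt t}\le\frac1{\sqrt t}.$$

Since $\theta/t=128w\le256$, this gives

$$\tfrac14\le u^TMu\le L,\qquad\theta\|A_{\rm s}^TS_0u\|^2\le512\,w\,u^TMu. \tag{14}$$

Let $v_j$ be an orthonormal basis of $\ker\Delta$ with $Mv_j=\mu_jv_j$. Line 4 gives

$$Y=\sum_{\mu_j>\tau}\mu_j^{-1}S_0v_jv_j^TS_0^T .$$

Each index $j$ is kept with probability $\mu_j/L$. Hence the mean of $Y$ over $\tau$ is $S_0(I-\Delta)S_0^T/L$, which proves (12).

Finally, $Yy=S_0u$ for some $u\in\ker\Delta$, and $u^TMu=y^TYAB^{-1}A^TYy=y^TYy$. Thus (13) follows from (14). (QED)

**Theorem 6** There are absolute constants $c,C,K$ with the following property. For every $A\in\mathbb R^{m\times n}$ of full column rank, every $0<\varepsilon\le1$ and every integer $r\ge C/\varepsilon$, some $r$-row method satisfies (3) with

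$$\rho=1-c\Psi .$$

**Proof** Use Algorithm 1 with $q:=\min\{n,\lfloor c_0\varepsilon r\rfloor\}$, where $c_0$ is small and $r\ge1/(c_0\varepsilon)$. Then $q\ge1$ and $\delta\le c_0\varepsilon$. We may assume $\delta\le1/128$ and $C_1\delta\le1/8$.

Consider one step from a fixed error $z$, and mark the new quantities by primes. Put $f:=\|z_{\rm f}\|^2$, $g:=\|z_{\rm s}\|^2$ and $y:=\eta-Az$. We have $HA_{\rm f}=h_{\rm f}A_{\rm f}$, $HA_{\rm s}=h_{\rm s}A_{\rm s}$ and $H\eta=\gamma\eta$, where

$$h_{\rm f}:=1-1/r+\gamma\ge1,\qquad h_{\rm s}:=(1-1/r)\theta+\gamma\in[w,4w].$$

Hence $\Theta:=y^THy=h_{\rm f}f+h_{\rm s}g+\gamma\|\eta\|^2$. From (4) and (12),

$$L\big(\mathbf E\|z'\|_B^2-\|z\|_B^2\big)\le-\tfrac12(h_{\rm f}f+h_{\rm s}g)+\gamma\|\eta\|^2\le-\tfrac12\Theta+6\delta\|\eta\|^2. \tag{15}$$

The slow variables satisfy $z_{\rm s}'=z_{\rm s}+\theta A_{\rm s}^TYy$. Thus

$$\frac L\theta(\mathbf Eg'-g)=-2h_{\rm s}g-2(A_{\rm s}z_{\rm s})^TH_0y+L\theta\,\mathbf E\|A_{\rm s}^TYy\|^2 .$$

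By (12) and Cauchy–Schwarz, $|(A_{\rm s}z_{\rm s})^TH_0y|\le C_1\delta(h_{\rm s}g\,\Theta)^{1/2}\le C_1\delta\Theta$. By (12) and (13), the last term lies in $[0,512w\Theta]$. With $C_2:=2C_1+512$, we obtain

$$-2h_{\rm s}g-\tfrac14\Theta\le\frac L\theta(\mathbf Eg'-g)\le-2h_{\rm s}g+C_2w\Theta. \tag{16}$$

First, we bound the slow variables. Let $\Phi:=g+4C_2w\theta\|z\|_B^2$ and $C_3:=1+8C_2$. Since $\theta\|z\|_B^2=\theta f+g$, we have $g\le\Phi\le C_3\|z\|^2$. Combining (15) with the upper bound in (16) gives

$$L(\mathbf E\Phi'-\Phi)\le\theta w\big(-2g-C_2\Theta+24C_2\delta\|\eta\|^2\big)\le\theta w\big(-\Phi/C_3+24C_2\delta\|\eta\|^2\big).$$

Put $\rho_0:=1-\theta w/(C_3L)$. By induction on $k$,

$$\mathbf E\|z_{\rm s}^k\|^2\le C_3\rho_0^k\|z^0\|^2+24C_2C_3\,\delta\|\eta\|^2. \tag{17}$$

Next, we bound the fast variables. Since $f=\|z\|_B^2-g/\theta$, (15) and the lower bound in (16) give

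$$\mathbf Ef'\le\Big(1-\frac1{4L}\Big)f+\frac{16g+6\delta\|\eta\|^2}{L}.$$

We have $\rho_0\ge1-1/(8L)$, and so $\sum_{j<k}(1-\frac1{4L})^{k-1-j}\rho_0^j\le8L\rho_0^k$. Iterating the last recursion and using (17), we conclude that

$$\mathbf E\|z^k\|^2\le K\rho_0^k\|z^0\|^2+C_4\delta\|\eta\|^2 .$$

The constants $K$ and $C_4$ do not depend on $c_0$. Choosing $c_0\le1/C_4$ makes the last term at most $\varepsilon\|\eta\|^2$.

It remains to estimate $\theta w=q^2(n+r)/(n^2r)$. If $q=n$, it is at least $1$. Otherwise $q\ge c_0\varepsilon r/2$. In both cases $\theta w\ge c_0^2\Psi/4$, so $\rho_0\le1-c\Psi$. (QED)

The estimate (2) cannot yield Theorem 6, whatever the parameters. To deduce (3) from it, scale $B$ so that $B\succeq A^TA=I$. Under (7), we then have $\operatorname{tr}Q\le\operatorname{tr}(A^TYA)\le(d/m)\operatorname{tr}Y$. Hence

$$\operatorname{tr}\big((I-AA^T)\mathbf E[Y]\big)\ge(m/d-1)\,n(1-\alpha).$$

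For some unit residual $\eta$, the last term of (2) is therefore at least $7n/(8d)$. On the matrix of Theorem 3 with $r\le n$, this is bounded below by an absolute constant, while Theorem 6 reaches every $\varepsilon\ge C/r$.

## 5. Comparison with relaxed projections

The quantity $r/(1-\rho)$ measures, up to a constant, how many equations are used while $\rho^k$ decreases by a constant factor. Theorems 3 and 6 determine it.

**Corollary 7** Let $C/r\le\varepsilon\le1$. Take the infimum of $r/(1-\rho)$ over the $r$-row methods satisfying (3), and then the supremum over all $A$ with $n$ independent columns. The result is within absolute constant factors of

$$\frac r\Psi=\max\Big\{r,\ \frac{n^2}{\varepsilon^2(n+r)}\Big\}.$$

**Table 1.** The three regimes of Corollary 7, for $r\ge C/\varepsilon$.

| equations per step | order of $r/(1-\rho)$ |
|---|---|
| $r\le n$ | $n/\varepsilon^2$ |
| $n\le r\le n/\varepsilon$ | $n^2/(\varepsilon^2r)$ |
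| $r\ge n/\varepsilon$ | $r$ |

For comparison, let $A^TA=I$ and multiply the randomized Kaczmarz step by $\omega\in(0,1]$. A direct calculation, as in [8, Corollary 1], gives

$$\mathbf E\|z^{k+1}\|^2=\Big(1-\frac{\omega(2-\omega)}n\Big)\mathbf E\|z^k\|^2+\frac{\omega^2}n\|\eta\|^2 .$$

With $\omega=\varepsilon$, this is (3) with $r=1$ and $r/(1-\rho)\le n/\varepsilon$. By Theorem 3, exact projections can match this order in the worst case only if a single step already uses about $n/\varepsilon$ equations.

The lower bound also shows how much relaxation is necessary. Multiplying the step in (1) by $\omega\in(0,1]$ replaces $G$ by $\omega G$. If $1-\alpha$ again denotes the smallest eigenvalue of $\bar Q$, then (5) and Lemmas 1 and 2 hold with the same proofs. Now $\bar q=\operatorname{tr}\bar Q/\omega$, so the right-hand side of (10) is divided by $\omega$. On the matrix of Theorem 3 with $r\le n$, the cost $O(n/\varepsilon)$ therefore requires $\omega=O(\varepsilon)$, for every $B$ and every $r$-row sketch.

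Our cost counts only the entries of $b$ used in the updates, and computations with $A$ alone are free. Algorithm 1 uses an orthonormal basis of the range of $A$, so it establishes sharpness and is not proposed as a practical solver. We have not optimized the constants. Theorem 3 makes no claim about averaged iterates, or about sketches whose law changes with $k$ or depends on $b$.
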